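\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bm}{\boldsymbol}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\diag{\mathrm{diag}}
\def\off{\mathrm{off}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\Z{{\bf Z}}
\def\V{{\bf V}}
\def\W{{\bf W}}
\def\K{{\bf K}}
\def\G{{\bf G}}
\def\bH{{\bf H}}
\def\R{{\bf R}}
\def\I{{\bf I}}
\def\D{{\bf D}}
\def\bC{{\bf C}}
\def\e{{\bf e}}
\def\one{{\bf 1}}
\def\bth{{\bm\theta}}
\def\bmu{{\bm\mu}}
\def\bnu{{\bm\nu}}
\def\brho{{\bm\rho}}
\def\bG{{\bm\Gamma}}
\def\bP{{\bm\Psi}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cp{\mathop{\rightarrow}\limits^{p}}
\def\cd{\mathop{\rightarrow}\limits^{d}}

\begin{document}
\title{\bf Adaptive High-Dimensional Location Test\\ under Unknown Exchangeable Noise}
\author{Claude}
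\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test the center of a centrally symmetric $p$-variate distribution against dense local alternatives, using $n$ observations. The noise is a separately exchangeable array. Its law is fixed and unknown, and has finite Fisher information conditionally on the latent row and column variables. This allows scale mixtures, non-normal components, latent subgroups and nonlinear factors of infinite rank, with no moment conditions. We bound the power of every valid test, averaged over the signs of the shift, and construct one scalar-invariant test with finite-sample level that attains the bound. It does so for every such law when $p=O(n)$, and for arbitrary $n,p\to\infty$ when the conditional noise densities are even. Without evenness the condition $p=O(n)$ is necessary: if $p/n$ is unbounded, no valid test attains the bound for all these laws. For even densities we also give a power guarantee under Gaussian copula dependence with bounded spectrum.
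\end{abstract}

\section{Introduction}
Let $\X_1,\ldots,\X_n$ be independent and identically distributed (i.i.d.) vectors in $\mathbb{R}^p$ that are centrally symmetric about $\bth$, so that $\X_i-\bth$ and $\bth-\X_i$ have the same law. The hypotheses are
\begin{align*}
H_0:\bth=\bm 0\quad\text{versus}\quad H_1:\bth\neq\bm 0 .
\end{align*}
For large $p$, Hotelling's statistic is usually replaced by a sum of squares (Bai and Saranadasa 1996; Chen and Qin 2010), or by a version that is invariant to the units of the variables (Srivastava and Du 2008; Park and Ayyala 2013). Wang, Peng and Li (2015) used spatial signs to cope with heavy tails. Feng and Sun (2016) combined spatial signs with scalar invariance and obtained large efficiency gains at heavy-tailed elliptical laws. Feng, Liu and Ma (2021) showed that inverse norm weights are best within a class of weighted sign tests. Later work treats sparse shifts and stronger correlation (Liu et al.\ 2024; Zhao and Feng 2026; Zhao, Zhang and Feng 2026); see Feng (2026) for a survey. Le Cam optimality on the high-dimensional sphere was studied by Cutting, Paindaveine and Verdebout (2017).

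The common aim of this work is a test that stays valid and efficient when the distribution is unknown. Its gains, however, come from one feature of the data, a random radius. Without that feature, sign tests may do no better than tests based on means, even for non-normal coordinates (Chakraborty and Chaudhuri 2017). We ask how much power is available in general, and whether one test can collect all of it without being told the model.

Our starting point is the pair of normalizations in Feng and Sun (2016). Dividing a column of the data matrix by its scale uses the $n$ subjects to learn one number about a variable. Dividing a row by its norm uses the $p$ variables to learn one number about a subject. We let the \emph{entire distribution} of each entry depend, in an unknown way, on a latent attribute of its row and a latent attribute of its column. By the theorem of Aldous (1981) and Hoover (1979), this is the general form of noise that is exchangeable over subjects and over variables.

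We fix such a law, assume finite conditional Fisher information, and consider dense local alternatives. Let $\Delta^2$ be the squared length of $\bth$, with each coordinate weighted by its conditional information. We prove the following.
\begin{itemize}
\item[1.] At shifts of equal weighted size, no test that is valid under central symmetry has limiting power above $\Phi(-z_\alpha+n\Delta^2/\sqrt{2p})$, on average over the signs of the shifts. This holds even if the test is designed for the true noise law.
\item[2.] One explicit scalar-invariant test, with level $\alpha$ in finite samples, attains this bound for every such law if $p=O(n)$. If the conditional densities are even, it attains the bound at every choice of signs, with no relation between $n$ and $p$.
\item[3.] If $p/n$ is unbounded, there is a Gaussian law in the class at which every valid test has trivial average power along a subsequence, although the bound is nontrivial.
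\end{itemize}
Thus adaptation to the whole class is possible if and only if $p=O(n)$. For even densities we also allow Gaussian copula dependence with spectrum bounded away from zero and infinity. There we prove a power guarantee but make no optimality claim. At normal scale mixtures the guarantee equals the power formula of the inverse norm test, and it needs no restriction such as $p=O(n^2)$.

Adaptation to an unknown symmetric density in fixed dimension is due to Stein (1956), Beran (1974) and Stone (1975). For large matrices with i.i.d.\ noise, Perry et al.\ (2018) transform the entries by the known score, and Montanari, Ruan and Yan (2018) estimate that score for denoising. Here the entries are dependent and each has its own score, indexed by unobserved variables. The closest work on factors is Wang (2026). He modifies the eigenvalues of a matrix built from off-diagonal inner products and calibrates by sign changes. With $o(\sqrt n)$ linear factors he recovers the power of the mean-based test on the background coordinates. We impose no linearity, rank or moment condition on the factors, and our benchmark is the Fisher information bound.

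Several ingredients are borrowed. We fit scores by integration by parts (Cox 1985; Hyv\"arinen 2005). Conditioning on a few random coordinates to expose latent structure resembles the pinning argument of Montanari (2008). The power bound uses the random sign prior of Ingster and Suslina (2003) and a symmetrized null law in the spirit of Lehmann and Stein (1949). Section 2 gives the test and the theorems, Section 3 gives examples, and the appendix contains the proofs.

\section{Adaptive High-Dimensional Test}
\subsection{The proposed test statistic}
For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms, and $\off(\cdot)$ sets the diagonal to zero. Put
\begin{align*}
b(x)=\frac{x}{\sqrt{1+x^2}},\qquad N=\lfloor\sqrt n\rfloor,\qquad m=\left\lceil\sqrt{\log\min(n,p)}\right\rceil ,
\end{align*}
and suppose $n,p\ge 9$. The first $2N$ observations are \emph{pilot rows} and the others are \emph{main rows}. Let $\mathbb{P}_1$ denote the average over $1\le i\le N$, and $\mathbb{P}_2$ the average over $N<i\le 2N$.

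Let $\cG$ be the space of functions
\begin{align*}
g(x_0,\ldots,x_m)=\sum_{a}\gamma_a\prod_{j=0}^m b(x_j)^{a_j},
\end{align*}
where $a=(a_0,\ldots,a_m)$ ranges over multi-indices whose total degree is odd and at most $m$. Write $|g|^2=\sum_a\gamma_a^2$ and $\partial_jg=\partial g/\partial x_j$. Let $\cG^\circ$ be the subspace spanned by the terms with $a_0$ odd. The statistic is computed in four steps.
\begin{itemize}
\item[(i)] \emph{Scales.} For each $k$, let $\hat s_k>0$ solve $\mathbb{P}_1 b^2(X_{ik}/\hat s_k)=1/2$. If one of these equations has no solution, do not reject. This event has probability zero for continuous data.
\item[(ii)] \emph{Anchors.} Draw a list $A=(l_1,\ldots,l_m)$ of distinct coordinates uniformly at random, and compute
\begin{align*}
D_n=\max_{l\in A}\ \max_{j\le m,\ j\ \rm odd}\ \frac1{p-m}\sum_{k\notin A}\left|\mathbb{P}_2\{b^j(X_{ik}/\hat s_k)\,b^j(X_{il}/\hat s_l)\}\right| .
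\end{align*}
Take the \emph{symmetric branch} if $D_n\le 1/m$, and the \emph{general branch} otherwise.
\item[(iii)] \emph{Scores.} For $k\notin A$ put $\V_{ik}=(X_{ik}/\hat s_k,X_{il_1}/\hat s_{l_1},\ldots,X_{il_m}/\hat s_{l_m})$. Let $\hat g_k$ solve
\begin{align}\label{fit}
\text{maximize}\quad \mathbb{P}_2\,\partial_0g(\V_{ik})\qquad\text{subject to}\quad \mathbb{P}_2\,g^2(\V_{ik})+|g|^2/m\le1,
\end{align}
over $\cG^\circ$ in the symmetric branch and over $\cG$ in the general branch. Define the $n\times p$ matrix $\Y$ by $Y_{ik}=\hat g_k(\V_{ik})$ for main rows $i$ and $k\notin A$, and $Y_{ik}=0$ otherwise.
\item[(iv)] \emph{Clipping.} Let $\K=\off(\Y\Y^T)$. In the general branch, if $\|\K\|_F>n\sqrt p$, obtain $\hat\K$ by clipping the eigenvalues of $\K$ to $[-\lambda,\lambda]$, with $\lambda>0$ chosen so that $\|\hat\K\|_F=n\sqrt p$. In all other cases $\hat\K=\K$.
\end{itemize}
Problem (\ref{fit}) maximizes a nonzero linear function over an ellipsoid. Its solution is therefore unique and is found from one linear system. The test statistic and its p-value are
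\begin{align*}
T_n=\sum_{i\ne j}\hat K_{ij},\qquad \hat p_n=2^{-n}\,\#\left\{\e\in\{-1,1\}^n:\ \e^T\off(\hat\K)\e\ge T_n\right\}.
\end{align*}
For fixed $\alpha\in(0,1)$, the test $\phi_n$ rejects when $\hat p_n\le\alpha$. The anchors take over the role of the spatial norm, in that they carry the information about the subject. Clipping removes the common variation that remains in the fitted scores.

Call a test \emph{valid} if it rejects with probability at most $\alpha$ for every i.i.d.\ sample that is centrally symmetric about $\bm 0$.

\begin{thm}
The test $\phi_n$ is valid. It is invariant under $\X_i\mapsto\D\X_i$ for every nonsingular diagonal matrix $\D$.
\end{thm}

\subsection{Asymptotic results}
We study power in the model
\begin{align}\label{model}
X_{ik}=\theta_k+\sigma_k\varepsilon_{ik},\qquad \varepsilon_{ik}=\omega_i\,h(\xi_i,\eta_k,Z_{ik}).
\end{align}
Here $\xi_i$ and $\eta_k$ are uniform on $[0,1]$, $\omega_i$ is a uniform sign, and $\Z_i\sim N_p(\bm 0,\R)$ for a correlation matrix $\R$. All the $\xi_i,\eta_k,\omega_i,\Z_i$ are independent and unobserved. The constants $\sigma_k>0$ are arbitrary. The measurable function $h$ is unknown and does not depend on $(n,p)$. Given $\bm\eta=(\eta_1,\ldots,\eta_p)$, the $\X_i$ are i.i.d.\ and centrally symmetric about $\bth$.

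The case $\R=\I_p$ is the \emph{exchangeable model}. Suppose that the law of an infinite array is unchanged by permuting rows, permuting columns and changing the signs of rows. The Aldous--Hoover theorem represents it as a mixture of arrays $h(\xi_i,\eta_k,Z_{ik})$ with independent $Z_{ik}$, and multiplication by $\omega_i$ does not alter its law. So every such array is a mixture of noise arrays of the form (\ref{model}).

We use the following conditions, in which $L\ge1$ is a constant.
\begin{itemize}
\item[(C1)] For almost every $(\xi,\eta)$, the variable $h(\xi,\eta,Z)$ with $Z\sim N(0,1)$ has an absolutely continuous density $f(\cdot\,|\,\xi,\eta)$. With $J(\xi,\eta)=\int (f')^2/f\,dx$, the information $I(\eta)=\int_0^1J(\xi,\eta)\,d\xi$ is finite for almost every $\eta$.
\item[(C2)] The eigenvalues of $\R$ lie in $[1/L,L]$.
\item[(C3)] $\theta_k=\sigma_k\tau u_k/\sqrt{I(\eta_k)}$, where $\tau^2=\sqrt2/(n\sqrt p)$. The $u_k$ are nonrandom and may depend on $(n,p)$, with $\max_k|u_k|\le L$ and $p^{-1}\sum_ku_k^2\to\delta>0$.
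\end{itemize}
Condition (C1) requires no moments of the data and no smoothness in $\xi$ or $\eta$. Condition (C3) describes dense local alternatives. It implies
\begin{align*}
\frac{n\Delta^2}{\sqrt{2p}}\to\delta,\qquad\text{where}\quad\Delta^2=\sum_{k=1}^pI(\eta_k)\,\theta_k^2/\sigma_k^2 .
\end{align*}
We say that $f$ is \emph{even} if $f(\cdot\,|\,\xi,\eta)$ is even for almost every $(\xi,\eta)$. Scale mixtures of symmetric laws have even $f$, whereas additive factor models do not.

Let $\beta(\phi,{\bf u})$ be the rejection probability of a test $\phi$ under (\ref{model}) and (C3), taken over all the randomness including $\bm\eta$. Let $\bar\beta(\phi,{\bf u})$ be its average over the $2^p$ vectors $(\pm u_1,\ldots,\pm u_p)$. Throughout, $n\to\infty$ and $p=p_n\to\infty$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The first result is the power bound.

\begin{thm}
Suppose that $\R=\I_p$ and that (C1) and (C3) hold with $|u_k|=\sqrt\delta$ for all $k$. Every sequence of valid tests $\phi'_n$, which may depend on $h$ and the $\sigma_k$, satisfies
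\begin{align*}
\limsup\bar\beta(\phi'_n,{\bf u})\le\Phi(-z_\alpha+\delta).
\end{align*}
\end{thm}

The bound applies in particular to the smallest power over the signs. Its proof uses the level at only one null law. It remains true for tests that have level $\alpha$ at that law and also observe all the $\xi_i,\omega_i,\eta_k$. Our main result is that $\phi_n$ reaches the bound with none of this knowledge.

\begin{thm}
Suppose that (C1) and (C3) hold.
\begin{itemize}
\item[(a)] If $f$ is even and (C2) holds, then, with no restriction on the relative size of $n$ and $p$,
\begin{align*}
\beta(\phi_n,{\bf u})\ge\Phi\left(-z_\alpha+\delta\sqrt{p/\tr(\R^2)}\right)-o(1).
\end{align*}
\item[(b)] If $\R=\I_p$ and $p=O(n)$, then, whether or not $f$ is even,
\begin{align*}
\bar\beta(\phi_n,{\bf u})\ge\Phi(-z_\alpha+\delta)-o(1).
\end{align*}
\end{itemize}
\end{thm}

Part (b) cannot hold at every choice of signs. For instance, if $\varepsilon_{ik}=F_i+Z_{ik}$ with a standard normal factor $F_i$, the alternative $u_k\equiv\sqrt\delta$ only moves the mean of $F_i$ by $o(n^{-1/2})$. The restriction on the dimension cannot be weakened either.

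\begin{thm}
Suppose that $p_n/n$ is unbounded and $\R=\I_p$. There is a function $h$ satisfying (C1) with $I\equiv1$, for which $\X_i$ is Gaussian given $\bm\eta$, with the following property. For every $\delta>0$ and every sequence of valid tests $\phi'_n$, the alternatives (C3) with $|u_k|=\sqrt\delta$ give $\liminf\bar\beta(\phi'_n,{\bf u})\le\alpha$.
\end{thm}

Theorems 1--4 together determine when full adaptation is possible.

\begin{cor}
Fix $\delta>0$ and a sequence $p_n\to\infty$. In the exchangeable model, a sequence of valid tests whose average power converges to the bound of Theorem 2 for every $h$ satisfying (C1) exists if and only if $p_n=O(n)$. In that case the scalar-invariant test $\phi_n$ is one.
\end{cor}

These limits are for each fixed $h$, and we claim no uniformity in $h$. The values of $m$ and $N$ were chosen to keep the proofs simple, and convergence may be slow. We do not study finite-sample power.

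\section{Examples}
When $I(\eta)$ and $\var(\varepsilon_{ik}|\eta_k)$ are finite constants, we compare the drift in Theorem 3 with the drift in the power formula of the mean-based test of Park and Ayyala (2013). In the first three examples their ratio is $I\cdot\var(\varepsilon_{ik})$. We call it the asymptotic relative efficiency (ARE). Values for other tests are those of their published formulas, which hold under the conditions of the papers concerned.

\begin{itemize}
\item[(I)] \emph{Normal scale mixtures.} Let $h=v(\xi)z$ with $v>0$ and $E(v^{-2})<\infty$, and let $\D=\diag(\sigma_k^2)$. The data are elliptical with scatter matrix $\D^{1/2}\R\D^{1/2}$, and $I=E(v^{-2})$. Under (C2), Theorem 3(a) guarantees the drift
\begin{align*}
\frac{nE(v^{-2})\,\bth^T\D^{-1}\bth}{\sqrt{2\tr(\R^2)}} .
\end{align*}
This is the drift of the inverse norm test. The spatial-sign test of Feng and Sun (2016) has $E^2(v^{-1})$ in place of $E(v^{-2})$, which is smaller unless $v$ is constant.
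\item[(II)] \emph{Non-normal components.} Let $\varepsilon_{ik}=v(\xi_i)w_{ik}$, where the $w_{ik}$ are i.i.d.\ and symmetric with unit variance and finite Fisher information $I_w$. Then $I=I_wE(v^{-2})$. The gain from the radius is multiplied by $I_w\ge1$, which can be arbitrarily large.
\item[(III)] \emph{Latent subgroups.} Let $\R=\I_p$. Put $h=z$ if $\xi$ and $\eta$ lie in the same half of $[0,1]$, and $h=\sqrt a\,z$ otherwise. All columns have the same variance, and the row norms are equal to first order, so neither normalization reveals the structure. The ARE is $(1+a)^2/(4a)$.
\item[(IV)] \emph{Nonlinear factors.} Let $\R=\I_p$ and $h=\varphi(\xi,\eta)+z$, where $\varphi$ is any measurable function. Then $I=1$. For $p=O(n)$, Theorem 3(b) gives the same average power guarantee as for white normal noise, even if $\varphi$ has infinite rank and no moments.
\end{itemize}

\begin{table}[ht]
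\centering
\caption{ARE with respect to the mean-based test. A dash marks a non-elliptical law.}
\vspace{0.1cm}
\begin{tabular}{lccc}\hline\hline
Noise & Spatial sign & Inverse norm & $\phi_n$ (guaranteed)\\ \hline
Multivariate normal & 1.00 & 1.00 & 1.00\\
Multivariate $t_4$ & 1.77 & 2.00 & 2.00\\
Multivariate $t_3$ & 2.55 & 3.00 & 3.00\\
Independent Laplace components & -- & -- & 2.00\\
Laplace components with the $t_3$ mixing variable & -- & -- & 6.00\\
Latent subgroups, $a=9$ & -- & -- & 2.78\\ \hline\hline
\end{tabular}
\end{table}

\section{Appendix}
\subsection{Proof of Theorem 1}
Multiplying coordinate $k$ by $c\ne0$ multiplies $\hat s_k$ by $|c|$ and leaves $D_n$ unchanged. Changing the sign of one argument maps each of $\cG$ and $\cG^\circ$ onto itself and preserves $|g|$. By uniqueness in (\ref{fit}), column $k$ of $\Y$ is multiplied by the sign of $c$ and the other columns are unchanged. So $\K$ and $\hat p_n$ are unchanged.

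Now replace each $\X_i$ by $e_i\X_i$ with $e_i=\pm1$. Every $g\in\cG$ is odd, so $g^2$ and $\partial_0g$ are even. Thus $\hat s_k$, $D_n$ and $\hat g_k$ are unchanged, and $\hat\K$ becomes $\diag(\e)\hat\K\diag(\e)$. Hence $\hat p_n$ is the randomization p-value for the group of sign changes. Under $H_0$ this group preserves the law of the sample given $A$, so $P(\hat p_n\le\alpha)\le\alpha$. \hfill$\Box$

\subsection{Preliminaries and consistency of the fitted scores}
By rescaling we take $\sigma_k=1$ from now on. The symbol $C$ denotes constants depending only on $L$, and $C_m$ denotes numbers bounded by $C^m$. Then $C_m=o\{\min(n,p)^c\}$ for every $c>0$. The dimension of $\cG$ is at most $4^m$. So every $g$ with $|g|^2\le m$, and in particular $\hat g_k$, is bounded by $C_m$ together with its first and second derivatives. We use four known facts.
\begin{itemize}
\item[(F1)] Let $\bH$ be symmetric with zero diagonal and let $\e$ be a uniform sign vector. Then $E(\e^T\bH\e)^2=2\|\bH\|_F^2$. If $\|\bH\|/\|\bH\|_F\to0$, then $\e^T\bH\e/(\sqrt2\|\bH\|_F)\cd N(0,1)$ (de Jong 1987).
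\item[(F2)] Let $\W_1,\ldots,\W_n$ be i.i.d.\ and centered with covariance $\bG$. If $\tr(\bG^4)+n^{-1}E(\W_1^T\W_2)^4=o\{\tr^2(\bG^2)\}$, then $\sum_{i\neq j}\W_i^T\W_j/\{n\sqrt{2\tr(\bG^2)}\}\cd N(0,1)$ (Hall 1984, Theorem 1).
\item[(F3)] Let $\Z$ be normal with correlation matrix $\brho$. Square integrable functions of $Z_k$ and of $Z_l$ have absolute correlation at most $|\rho_{kl}|$ (Gebelein 1941). If $\|\brho\|\le q$ and $\varphi_k\ge0$, then $E\prod_k\varphi_k(Z_k)\le\prod_k\{E\varphi_k^q(Z_k)\}^{1/q}$ (Chen, Dafnis and Paouris 2015, Theorem 1).
\item[(F4)] An $n\times p$ matrix with independent centered entries, all bounded by a fixed constant, has operator norm $O_p(\sqrt n+\sqrt p)$, uniformly over the laws of the entries (Vershynin 2018, Theorem 4.4.5).
\end{itemize}

Let $P$ be the law under (\ref{model}) and (C3). When $\R=\I_p$ we also use the laws
\begin{align*}
Q_1:\ X_{ik}=\varepsilon_{ik}+t_k\theta_k,\qquad\qquad Q_0:\ X_{ik}=\varepsilon_{ik}+t_{ik}\theta_k,
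\end{align*}
where the $t_k$ and $t_{ik}$ are independent uniform signs. The average power $\bar\beta$ is the rejection probability under $Q_1$. Under $Q_0$, given $\bm\eta$, the rows are i.i.d.\ and centrally symmetric about $\bm 0$.

Let $\cL$ be the $\sigma$-field generated by all the $\xi_i,\omega_i,\eta_k$. Given $\cL$, the density of $\varepsilon_{ik}$ is $f_{ik}(x)=f(\omega_ix|\xi_i,\eta_k)$. The normalized \emph{oracle score} is
\begin{align*}
\Psi_{ik}=-\frac{f_{ik}'(\varepsilon_{ik})}{f_{ik}(\varepsilon_{ik})\sqrt{I(\eta_k)}},\qquad E(\Psi_{ik}|\cL)=0,\qquad E(\Psi_{ik}^2|\bm\eta)=1 .
\end{align*}

To describe a typical column, draw $k=l_0$ uniformly from outside $A$ and put $\eta^j=\eta_{l_j}$. The indices are independent of $\bm\eta$. We may therefore regard $\eta^0,\ldots,\eta^m$ as the start of one infinite i.i.d.\ sequence that does not depend on $n$. Given this sequence, let $P^*$ be the law of a fresh row
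\begin{align*}
\varepsilon^j=\omega h(\xi,\eta^j,Z^j),\qquad j\ge0,
\end{align*}
with \emph{independent} standard normal $Z^j$. Let $\Psi^*$ be the oracle score of $\varepsilon^0$, and put $\V^*=(\varepsilon^j/\hat s_{l_j})_{0\le j\le m}$. The expectation $E^*$ integrates over the fresh row only. The next three estimates hold under $P$ and under $Q_0$, conditionally on $(\eta^j)$, and the bounds in (\ref{tv})--(\ref{good}) do not depend on that sequence.

First, given the indices, the total variation distance between the law of $(X_{il_j})_{j\le m}$ and the $P^*$-law of $(\varepsilon^j)_{j\le m}$ is at most
\begin{align}\label{tv}
d=C(m\tau+\|\R_S-\I_{m+1}\|_F),\qquad Ed^2\le Cm^2(\tau^2+p^{-1}),
\end{align}
where $\R_S$ is the submatrix indexed by $l_0,\ldots,l_m$. Indeed, Pinsker's inequality and (C2) bound the cost of replacing $\R_S$ by the identity. After that replacement, removing one shift $\theta$ costs at most $|\theta|E\int|f'|\le|\theta|\sqrt{I(\eta^j)}\le L\tau$. The moment bound follows from $\tr(\R^2)\le Lp$ and the random choice of indices. The same bound applies to the unshifted row $(\varepsilon_{il_j})_{j\le m}$.

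Second, condition also on the first $N$ rows, and treat each monomial and each product of two monomials separately. This gives
\begin{align}\label{unif}
d'&=\sup_{|g|^2\le m}\left\{|\mathbb{P}_2g^2(\V_{ik})-E^*g^2(\V^*)|+|\mathbb{P}_2\partial_0g(\V_{ik})-E^*\partial_0g(\V^*)|\right\},\nonumber\\
E(d')^2&\le C_m(N^{-1}+Ed^2)\to0 .
\end{align}

Third, the event $\cE=\{\hat s_{l_j}\sqrt{I(\eta^j)}\ge1/12\text{ for }0\le j\le m\}$ satisfies
\begin{align}\label{good}
P(\cE^c)\le(m+1)e^{-N/20}.
\end{align}
To see this, write $I=I(\eta^j)$. Since $\sup f\le\frac12\int|f'|$, the density of $X_{il_j}$ is at most $\sqrt I/2$. So $|X_{il_j}|\ge1/(4\sqrt I)$ with probability at least $3/4$, and $Eb^2(12\sqrt IX_{il_j})\ge0.675$. Hoeffding's inequality gives (\ref{good}).

Finally, let $s(\eta)$ be the unique solution of $E\{b^2(\varepsilon_{ik}/s)|\eta_k=\eta\}=1/2$. By (\ref{tv}) and strict monotonicity in $s$, we have $\hat s_{l_j}\cp s(\eta^j)$ for each fixed $j$.

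\begin{lem}
Assume (C1)--(C3). The following hold under $P$, and also under $Q_0$ when $\R=\I_p$.
\begin{itemize}
\item[(a)] If $\hat g_k$ is fitted over $\cG$, or if $f$ is even and $\hat g_k$ is fitted over $\cG^\circ$, then $E^*\{\hat g_k(\V^*)-\Psi^*\}^2\to0$ in $L^1$.
\item[(b)] With probability tending to one, the symmetric branch is taken if $f$ is even, and the general branch is taken if $f$ is not even.
\end{itemize}
\end{lem}

\noindent{\it Proof.} (a) We first show that an infinite row determines its oracle score. Given $(\xi,\omega)$, the pairs $(\eta^j,\varepsilon^j)$, $j\ge1$, are i.i.d.\ with law $f(\omega x|\xi,\eta)\,d\eta\,dx$. By the strong law, their joint distribution function is almost surely a measurable function of these pairs. Differentiating it in $\eta$ at $\eta^0$, for rational $x$, almost surely recovers the distribution function of the density $x\mapsto f(\omega x|\xi,\eta^0)$. Differentiating in $x$ then recovers this density and its derivative at $\varepsilon^0$. Thus $\Psi^*$ is almost surely a measurable function of $(\eta^j,\varepsilon^j)_{j\ge0}$. By Fubini's theorem, for almost every sequence $(\eta^j)$ it is $P^*$-almost surely a function of $(\varepsilon^j)_{j\ge0}$. Fix such a sequence and a number $\epsilon\in(0,1)$.

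By martingale convergence and the Weierstrass theorem, some polynomial $g$ in finitely many of the variables $b(\varepsilon^j/s(\eta^j))$ is within $\epsilon$ of $\Psi^*$ in $L^2(P^*)$. Changing the signs of $\omega$ and of all the $\varepsilon^j$ preserves $P^*$ and changes the sign of $\Psi^*$. So we may replace $g$ by its odd part. If $f$ is even, changing the sign of $\varepsilon^0$ alone has the same two properties, and we may also take $g$ odd in its first argument. For large $m$, this fixed $g$ belongs to the space used in (\ref{fit}).

Only finitely many scales enter $g$, so $g(\V^*)$ is within $\epsilon+o_p(1)$ of $\Psi^*$ in $L^2(P^*)$. By (\ref{unif}) and $|g|^2/m\to0$, the function $g/(1+2\epsilon)$ is feasible in (\ref{fit}) with probability tending to one. For every $\tilde g\in\cG$, integration by parts in $\varepsilon^0$ gives
\begin{align}\label{ibp}
E^*\partial_0\tilde g(\V^*)=\hat s_k\sqrt{I(\eta^0)}\;E^*\{\tilde g(\V^*)\Psi^*\}.
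\end{align}
Compare the objective values of $\hat g_k$ and $g/(1+2\epsilon)$, using (\ref{unif})--(\ref{ibp}). Together with the constraint in (\ref{fit}), this yields
\begin{align*}
E^*\{\hat g_k(\V^*)\Psi^*\}\ge\frac{1-\epsilon}{1+2\epsilon}-o_p(1),\qquad E^*\hat g_k^2(\V^*)\le1+d'.
\end{align*}
Since $\epsilon$ is arbitrary, $E^*\{\hat g_k(\V^*)-\Psi^*\}^2\cp0$ for almost every sequence, and hence unconditionally. This quantity is at most $4+2d'$, so it also converges in $L^1$.

(b) If $f$ is even, each product in $D_n$ has $P^*$-mean zero, whatever the scales. Hence $ED_n\le m^2(N^{-1/2}+2Ed)=o(1/m)$.

Suppose that $f$ is not even. The law of a bounded variable is determined by its moments. So for some odd $j$, the function $a(\xi,\eta)=E_Z\,b^j\{h(\xi,\eta,Z)/s(\eta)\}$ is not almost everywhere zero. Put $\kappa(\eta,\eta')=\int a(\xi,\eta)a(\xi,\eta')\,d\xi$. This is the kernel of $\mathcal{A}^*\mathcal{A}$ for a nonzero integral operator $\mathcal{A}$, so $c(\eta')=\int|\kappa(\eta,\eta')|\,d\eta$ is positive on a set of positive measure. For fixed $r$, (\ref{tv}) and the consistency of the scales give
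\begin{align*}
\mathbb{P}_2\{b^j(X_{ik}/\hat s_k)b^j(X_{il_r}/\hat s_{l_r})\}-\kappa(\eta^0,\eta^r)\to0\quad\text{in }L^1.
\end{align*}
Averaging over $k$, we get $D_n\ge\max_{1\le r\le r_0}c(\eta^r)-o_p(1)$ for every fixed $r_0$. The probability that this maximum is zero tends to zero as $r_0\to\infty$. Thus $P(D_n>1/m)\to1$. \hfill$\Box$

\subsection{Proof of Theorem 2}
We work under $Q_0$. For later use, we expand the likelihood ratio for every ${\bf u}$ satisfying (C3).

\medskip\noindent{\it Step 1: the oracle statistic.}
For fixed $B$, let $\Psi_{ik}^B$ be $\Psi_{ik}$ clipped to $[-B,B]$ and then centered given $\cL$. Then $E\{(\Psi_{ik}^B)^2|\bm\eta\}\le1$, and $\epsilon_B^2=E(\Psi_{ik}-\Psi_{ik}^B)^2\to0$ as $B\to\infty$. The rows are independent given $\bm\eta$, so
\begin{align}\label{trunc}
E(\Psi_{ik}\Psi_{jk}-\Psi_{ik}^B\Psi_{jk}^B)^2\le4\epsilon_B^2\qquad(i\ne j).
\end{align}
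Define
\begin{align*}
U_k=\frac{\sqrt2}{n}\sum_{i<j}\Psi_{ik}\Psi_{jk},\qquad S_n=p^{-1/2}\sum_{k=1}^pU_k .
\end{align*}
Given all the $(\xi_i,\omega_i)$, the $U_k$ are i.i.d.\ and centered. Their conditional variance is $(n-1)/n$ times a U-statistic in the $\xi_i$ whose kernel is integrable with mean one. It therefore tends to one in $L^1$. The version of $U_k$ built from $\Psi^B$ has a fourth moment bounded in $n$. By (\ref{trunc}) and orthogonality, it is within $2\epsilon_B$ of $U_k$ in $L^2$. Hence $U_k^2$ is uniformly integrable.

The conditional Lindeberg theorem and weak law now apply. For bounded constants $c_k$ with $p^{-1}\sum c_k^2\to c^2$, they give
\begin{align}\label{clt}
p^{-1/2}\sum_kc_kU_k\cd N(0,c^2),\qquad p^{-1}\sum_kc_k^2U_k^2\cp c^2,\qquad p^{-1/2}\max_k|U_k|\cp0 .
\end{align}

\noindent{\it Step 2: the likelihood ratio.}
For the data together with $\cL$, the likelihood ratio of $Q_1$ to $Q_0$ is $\Lambda=\prod_k\Lambda_k$, where
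\begin{align*}
\Lambda_k=\frac12\prod_i(1+M_{ik})+\frac12\prod_i(1-M_{ik}),\qquad
M_{ik}=\frac{f_{ik}(X_{ik}-\theta_k)-f_{ik}(X_{ik}+\theta_k)}{f_{ik}(X_{ik}-\theta_k)+f_{ik}(X_{ik}+\theta_k)} .
\end{align*}
Given $\cL$, the pairs $(M_{ik},\Psi_{ik})$ are independent and centered, and
\begin{align*}
E(M_{ik}^2|\cL)\le\int\left\{\sqrt{f_{ik}(x-\theta_k)}-\sqrt{f_{ik}(x+\theta_k)}\right\}^2dx\le\theta_k^2J(\xi_i,\eta_k).
\end{align*}
Thus $E(M_{ik}^2|\bm\eta)\le\tau^2u_k^2$. Fix $\eta_k$ and let $\theta_k\to0$ through nonzero values. Almost surely $f_{ik}$ is positive and differentiable at $\varepsilon_{ik}$, so $M_{ik}/(\tau u_k)\to\Psi_{ik}$ almost surely. The second moments do not exceed that of the limit, so the convergence also holds in $L^2$. Dominated convergence over $\eta_k$ gives
\begin{align}\label{dqm}
\max_kE(M_{ik}-\tau u_k\Psi_{ik})^2=o(\tau^2).
\end{align}

Now $\Lambda_k-1$ is the sum of $\prod_{i\in S}M_{ik}$ over nonempty sets $S$ of even size, and these products are orthogonal. The sets of size at least four contribute at most $\sum_{r\ge2}\binom n{2r}(L\tau)^{4r}=O(p^{-2})$ to the second moment. For the sets of size two, use (\ref{dqm}) in the same way as (\ref{trunc}), together with $n^2\tau^4=2/p$. We obtain
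\begin{align*}
\Lambda_k=1+p^{-1/2}u_k^2U_k+r_k,\qquad\max_kEr_k^2=o(p^{-1}).
\end{align*}
The $r_k$ are independent and centered given $\cL$, so $\sum r_k$ and $\sum r_k^2$ are $o_p(1)$. Pass to a subsequence on which $p^{-1}\sum u_k^4\to\varsigma^2$. By (\ref{clt}),
\begin{align}\label{lan}
\log\Lambda&=p^{-1/2}\sum_ku_k^2U_k-\varsigma^2/2+o_p(1),\nonumber\\
\begin{pmatrix}S_n\\ \log\Lambda\end{pmatrix}&\cd N\left\{\begin{pmatrix}0\\-\varsigma^2/2\end{pmatrix},\begin{pmatrix}1&\delta\\ \delta&\varsigma^2\end{pmatrix}\right\}.
\end{align}
In particular, $Q_1$ is contiguous to $Q_0$. If $|u_k|=\sqrt\delta$, then $\varsigma=\delta$, and the Neyman--Pearson test of $Q_0$ against $Q_1$ has limiting power $\Phi(-z_\alpha+\delta)$. Every valid test has level at most $\alpha$ under $Q_0$, which proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem 3(a)}
By Lemma 1(b), it suffices to study the test that always takes the symmetric branch. Let $\cF$ be generated by $\bm\eta$, $A$ and the pilot rows. Given $\cF$, the main rows $\Y_i=(Y_{ik})_{k\notin A}$ are i.i.d., and there are $n\{1+o(1)\}$ of them. Sums over $i,j$ below run over these rows. Put
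\begin{align*}
\bnu_i&=E(\Y_i|\cF,\xi_i,\omega_i,\Z_{iA}),&\W_i&=\Y_i-\bnu_i,\\
\bmu&=E(\Y_i|\cF),&\bG&=E(\W_i\W_i^T|\cF).
\end{align*}
Under the conditioning that defines $\bnu_i$, the variable $Y_{ik}$ is a function of $Z_{ik}$ alone.

\medskip\noindent{\it Step 1: conditioning on the anchors.}
Given $\Z_{iA}$, write the law of $Z_{ik}$ as $N(a_{ik},1-\pi_k)$. Then $E(a_{ik}^2|\cF)=\pi_k$. Condition (C2) gives
\begin{align*}
1-\pi_k\ge1/L,\qquad\sum_{k\notin A}\pi_k\le\tr\{\R_{AA}^{-1}(\R^2)_{AA}\}\le Lm.
\end{align*}
The conditional correlation matrix is $\brho=\D_\pi\R'\D_\pi$, where $\bm 0\preceq\R'\preceq\R_{A^cA^c}$ and $\D_\pi=\diag\{(1-\pi_k)^{-1/2}\}$. Since $\|\D_\pi-\I\|_F\le L\sum\pi_k$,
\begin{align}\label{rho}
\|\brho\|\le L^2,\qquad\|\brho\|_F\le\|\R\|_F+Cm .
\end{align}

Replacing $N(a_{ik},1-\pi_k)$ by $N(0,1)$ changes $\nu_{ik}$ by at most $C_m(|a_{ik}|+\pi_k)$. Removing the shift $\theta_k$ then changes it by at most $C_m|\theta_k|\sqrt{J(\xi_i,\eta_k)}$. After both changes it equals zero, because $f$ is even and $\hat g_k$ is odd in its first argument. Consequently
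\begin{align}\label{nu}
E(\|\bnu_i\|^2|\cF)\le a_n:=C_m(1+p\tau^2)=o(\sqrt p).
\end{align}

\noindent{\it Step 2: the centered part.}
Let $w_k=E(Y_{ik}^2|\cF)$. For the randomly chosen column, $w_k=E^*\hat g_k^2(\V^*)+O(C_md)$. So $w_k\to1$ in $L^1$ by Lemma 1(a), and $w_k\le1+d'+C_md$. By (\ref{tv}) and (\ref{unif}), it follows that $\sum_kw_k=p+o_p(p)$ and $\sum_k(w_k^2-1)_+=o_p(p)$.

By (F3) and the Cauchy--Schwarz inequality, $|\Gamma_{kl}|\le|\rho_{kl}|\sqrt{w_kw_l}$. Hence $\tr(\bG^2)\le\|\brho\|_F^2+L^4\sum_k(w_k^2-1)_+$. Also $\tr(\bG^2)\ge\tr^2(\bG)/p$ and $\tr(\bG)\ge\sum_kw_k-a_n$. With (\ref{rho}), these give
\begin{align}\label{gam}
p-o_p(p)\le\tr(\bG^2)\le\tr(\R^2)+o_p(p).
\end{align}
The second part of (F3) and Hoeffding's lemma yield $E\{\exp({\bf y}^T\W_i)|\cF\}\le\exp(C_m\|{\bf y}\|^2)$ for every ${\bf y}$. Since $\|\W_j\|^2\le C_mp$,
\begin{align}\label{mom}
\|\bG\|\le C_m,\qquad E\{(\W_i^T\W_j)^4|\cF\}\le C_mp^2\quad(i\ne j).
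\end{align}
Put $v_n=n\sqrt{2\tr(\bG^2)}$. By (F2), the law of $v_n^{-1}\sum_{i\ne j}\W_i^T\W_j$ given $\cF$ converges in probability to $N(0,1)$.

\medskip\noindent{\it Step 3: the critical value.}
Let $\K_W$ have entries $\W_i^T\W_j$ for distinct main rows, and zero entries elsewhere. The variance bound for U-statistics and (\ref{mom}) give $2\|\K_W\|_F^2/v_n^2\cp1$. Expanding the trace according to which indices coincide,
\begin{align*}
E\{\tr(\K_W^4)|\cF\}\le n^4\tr(\bG^4)+3n^3E\{(\W_i^T\W_j)^4|\cF\}=o(n^4p^2).
\end{align*}
So $\|\K_W\|/\|\K_W\|_F\cp0$. By (\ref{nu}) and (\ref{mom}),
\begin{align}\label{rem}
E(\|\K-\K_W\|_F^2|\cF)\le Cn^2(\|\bG\|a_n+a_n^2)=o(n^2p).
\end{align}
By (F1), the upper $\alpha$ quantile of $\e^T\K\e$ given the data is $v_n\{z_\alpha+o_p(1)\}$.

\medskip\noindent{\it Step 4: the signal.}
Consider again the randomly chosen column $k$. On $\cE$, each standardized shift $\theta_{l_j}/\hat s_{l_j}$ is at most $12L\tau$ in absolute value. If these shifts are set to zero in a main row, $\hat g_k$ has mean exactly zero, because it is odd and the noise row is centrally symmetric. Taylor's formula and (\ref{tv}) give, on $\cE$,
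\begin{align*}
\mu_k=\sum_{j=0}^m\frac{\theta_{l_j}}{\hat s_{l_j}}E^*\partial_j\hat g_k(\V^*)+O\{C_m\tau(\tau+d)\}.
\end{align*}
For $j\ge1$ the function $\partial_j\hat g_k$ is odd in its first argument, so its term vanishes. By (\ref{ibp}), the term $j=0$ equals $\tau u_kE^*\{\hat g_k(\V^*)\Psi^*\}$. Lemma 1(a) now gives $\mu_k/\tau-u_k\cp0$. Averaging the bounded quantity $\min(\mu_k^2/\tau^2,L^2)$ over $k$, we obtain
\begin{align}\label{sig}
n^2\|\bmu\|^2\ge n^2\tau^2p\,\{\delta-o_p(1)\}=n\sqrt{2p}\,\{\delta-o_p(1)\}.
\end{align}

\noindent{\it Step 5: the power.}
Expand $T_n$ by writing $\Y_i=\bmu+(\Y_i-\bmu)$. The linear term has conditional variance at most
\begin{align*}
Cn^3(\|\bG\|+a_n)\|\bmu\|^2=n^2\|\bmu\|^2\,o(n\sqrt p),
\end{align*}
so it is $o_p(n^2\|\bmu\|^2+n\sqrt p)$. The quadratic term differs from $\sum_{i\ne j}\W_i^T\W_j$ by a degenerate U-statistic whose conditional variance obeys the bound in (\ref{rem}). Therefore
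\begin{align*}
T_n=\{1+o_p(1)\}\,n^2\|\bmu\|^2+\sum_{i\ne j}\W_i^T\W_j+o_p(n\sqrt p).
\end{align*}
The test rejects whenever $T_n$ exceeds the quantile in Step 3. The assertion follows from (\ref{gam}), (\ref{sig}) and the normal limit in Step 2. \hfill$\Box$

\subsection{Proof of Theorem 3(b)}
If $f$ is even, apply part (a) to the least favorable choice of signs for each $n$. Suppose that $f$ is not even. We work under $Q_0$. By Lemma 1(b) and contiguity, it suffices to study the test that always takes the general branch. Put
\begin{align*}
\bP=(\Psi_{ik}),\qquad\G=\off(\bP\bP^T),
\end{align*}
and define $\G^B$ in the same way from the $\Psi^B_{ik}$. Note that $\one^T\G\one=n\sqrt{2p}\,S_n$. The main task is to prove
\begin{align}\label{key}
\|\hat\K-\G\|_F=o_p(n\sqrt p).
\end{align}
Lemma 1 supplies no rate, and only gives closeness of $\K$ to $\G$ in the nuclear norm. We show that clipping converts this into (\ref{key}).

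\medskip\noindent{\it Step 1: the oracle Gram matrix.}
By (\ref{trunc}) and orthogonality over columns, and by (F4) applied given $\cL$,
\begin{align}\label{gb}
E\|\G-\G^B\|_F^2\le4\epsilon_B^2n^2p,\qquad\|\G^B\|=O_p(n+p)=O_p(n)\quad\text{for fixed }B.
\end{align}
This is the only place where $p=O(n)$ is used. Given $\bm\eta$, the ratio $\|\G^B\|_F^2/\{n(n-1)p\}$ is a U-statistic with variance $O(n^{-1})$ and mean $p^{-1}\sum_kE^2\{(\Psi_{1k}^B)^2|\bm\eta\}$. This mean converges in probability to a constant that tends to one as $B\to\infty$. Together with (\ref{gb}), this proves
\begin{align}\label{g}
\|\G\|_F/(n\sqrt p)\cp1,\qquad\|\G\|/\|\G\|_F\cp0 .
\end{align}

\noindent{\it Step 2: the nuclear norm.}
In a main row, removing the shifts $t_{il_j}\theta_{l_j}$ changes $Y_{ik}$ by at most $C_m\tau$ on $\cE$, and by at most $C_m$ otherwise. The unshifted entries have law $P^*$. The pilot rows and anchor columns form a vanishing fraction of the matrix. So Lemma 1(a) and (\ref{good}) give $E\|\Y-\bP\|_F^2=o(np)$. Since $\|\off(\bH)\|_*\le2\|\bH\|_*$,
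\begin{align*}
\|\K-\G\|_*\le2(\|\Y\|_F+\|\bP\|_F)\|\Y-\bP\|_F=o_p(np),\qquad\|\G\|_*=O_p(np).
\end{align*}

Next, $\hat\K$ minimizes $\|\K-\bH\|_*$ over all $\bH$ with $\|\bH\|_F\le n\sqrt p$. This is trivial if there is no clipping. Otherwise $\|\hat\K\|\le\lambda$ and $\langle\bH,\hat\K\rangle\le n^2p=\langle\hat\K,\hat\K\rangle$ in the trace inner product, so
\begin{align*}
\lambda\|\K-\bH\|_*\ge\langle\K-\bH,\hat\K\rangle\ge\langle\K-\hat\K,\hat\K\rangle=\lambda\|\K-\hat\K\|_* .
\end{align*}
Take $\bH=c\,\G$ with $c=\min(1,n\sqrt p/\|\G\|_F)\cp1$. Then $\|\K-\hat\K\|_*=o_p(np)$, and hence $\|\hat\K-\G\|_*=o_p(np)$.

\medskip\noindent{\it Step 3: the Frobenius norm.}
For every fixed $B$,
\begin{align*}
|\langle\hat\K-\G,\G\rangle|\le\|\hat\K-\G\|_*\|\G^B\|+(\|\hat\K\|_F+\|\G\|_F)\|\G-\G^B\|_F .
\end{align*}
By (\ref{gb}), the first term is $o_p(n^2p)$ and the second is $\epsilon_BO_p(n^2p)$, uniformly in $B$. Letting $B\to\infty$ shows that the left side is $o_p(n^2p)$. Now (\ref{key}) follows from (\ref{g}), the bound $\|\hat\K\|_F^2\le n^2p$, and the identity
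\begin{align*}
\|\hat\K-\G\|_F^2=\|\hat\K\|_F^2-\|\G\|_F^2-2\langle\hat\K-\G,\G\rangle .
\end{align*}

\noindent{\it Step 4: the power.}
Put $\bH=\off(\hat\K)-\G$, so that $\|\bH\|_F=o_p(n\sqrt p)$. Changing the signs of $\omega_i,t_{i1},\ldots,t_{ip}$ preserves $Q_0$, and it changes the signs of $\X_i$ and of row $i$ of $\bP$. By the proof of Theorem 1, $\one^T\bH\one$ therefore has the same law as $\e^T\bH\e$ with an independent sign vector $\e$. By (F1),
\begin{align*}
T_n/(n\sqrt{2p})=S_n+o_p(1).
\end{align*}
By (F1) and (\ref{g}), the upper $\alpha$ quantile of $\e^T\off(\hat\K)\e$ given the data is $n\sqrt{2p}\,\{z_\alpha+o_p(1)\}$. Contiguity carries this last statement over to $Q_1$. By (\ref{lan}) and Le Cam's third lemma, $T_n/(n\sqrt{2p})\cd N(\delta,1)$ under $Q_1$. The limit does not depend on the subsequence chosen in (\ref{lan}), which completes the proof. \hfill$\Box$

\subsection{Proof of Theorem 4}
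Choose sample sizes $n_1<n_2<\cdots$ such that the numbers $d_l=(n_l/p_{n_l})^{1/4}$ are summable. Let $F_{lj}$, for $l\ge1$ and $j\le2n_l$, be functions on $[0,1]$ that are independent and standard normal under Lebesgue measure. Define
\begin{align*}
h(\xi,\eta,z)=z+\sum_{l\ge1}\left(\frac{d_l}{2n_l}\right)^{1/2}\sum_{j=1}^{2n_l}F_{lj}(\xi)F_{lj}(\eta).
\end{align*}
The terms of the series are independent and centered with summable variances, so it converges almost everywhere. Each $f(\cdot\,|\,\xi,\eta)$ is a normal density with variance one, so $I\equiv1$. The rows are Gaussian given $\bm\eta$. The signs $\omega_i$ do not affect their law, and we omit them.

Let $P_0$ be the law of the data at $\bth=\bm 0$. A valid test has level at most $\alpha$ under $P_0$. It is therefore enough to show that the total variation distance between $P_0$ and the $Q_1$-law of the data tends to zero along $n=n_l$.

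Given the $\xi_i$, the $p$ columns of the data are i.i.d.\ $N_n(\bm 0,\bC)$ under $P_0$, where
\begin{align*}
\bC=\I_n+\sum_{r\ge1}\frac{d_r}{2n_r}{\bf S}_r
\end{align*}
and the ${\bf S}_r$ are independent standard $n\times n$ Wishart matrices with $2n_r$ degrees of freedom. Under $Q_1$ the columns are conditionally i.i.d.\ from the equal mixture of $N_n(c\one,\bC)$ and $N_n(-c\one,\bC)$, where $c^2=\tau^2\delta$.

We first replace this mixture by $N_n(\bm 0,\bC+c^2\one\one^T)$. After whitening, the two laws differ in only one coordinate. There they are the equal mixture of $N(\pm\sqrt x,1)$ and the law $N(0,1+x)$, with $x=c^2\one^T\bC^{-1}\one\le\delta\sqrt{2/p}$. A Gaussian integral shows that their chi-square divergence is
\begin{align*}
\frac{(1+x)e^{-x}}{2\sqrt{1+2x}}\left[1+\exp\left\{\frac{2x(1+x)}{1+2x}\right\}\right]-1=O(x^3).
\end{align*}
For all $p$ columns the divergence is $\{1+O(p^{-3/2})\}^p-1\to0$, uniformly in $\bC$.

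It remains to compare the laws of the random matrices $\bC$ and $\bC+c^2\one\one^T$. At $n=n_l$, the second is obtained by adding $(2nc^2/d_l)\one\one^T$ to ${\bf S}_l$. Rotate $\one/\sqrt n$ to the first coordinate vector. The addition increases the $(1,1)$ entry of ${\bf S}_l$ by $2n^2c^2/d_l$ and leaves the other entries unchanged. The Schur complement of the lower right $(n-1)\times(n-1)$ block has the $\chi^2_{n+1}$ law and is independent of those other entries. Its density is unimodal with maximum $O(n^{-1/2})$. The total variation distance is thus at most
\begin{align*}
O(n^{-1/2})\,\frac{2n^2c^2}{d_l}=O\left(\frac{\delta\sqrt{n/p}}{d_l}\right)=O(\delta d_l)\to0 .
\end{align*}
Drawing the columns from a normal law with the given covariance cannot increase this distance. \hfill$\Box$

\end{document}
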